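\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Complexity Thresholds for\\ $\ell_1$ over $\ell_2$ Regularized Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well least squares with the penalty $\|x\|_1/\|x\|_2$ can be globally minimized in polynomial time, for every condition number $\kappa$ of the Gram matrix.
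The case $\kappa=1$ is the proximity operator, which Shen and Song compute exactly.
We prove that exact minimization is NP-hard for every $\kappa>1$.
Nevertheless, the problem has a fully polynomial approximation scheme for every $\kappa<2$, and it has none for any $\kappa>2$ unless $\mathrm P=\mathrm{NP}$.
In general a thresholding algorithm attains the ratio $\rho(\kappa)+\eps$, where
\[
\rho(\kappa)^{-1}=\min_{0\le c\le1}\Big\{c+\frac{1-c^2}{1+(\kappa-1)c^2}\Big\}.
\]
No ratio below $\rho(\kappa)$ is attainable unless 3-SAT can be solved in time $\exp(\sqrt n\operatorname{polylog}n)$.
The algorithm needs only restricted eigenvalue bounds, so it applies to compressed sensing matrices.
The threshold $\kappa=2$ then corresponds to the restricted isometry constant $1/3$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Write $\|\cdot\|$ for the Euclidean norm. Let $h(x)=\|x\|_1/\|x\|$ for $x\ne0$, and let $h(0)=a$ for a fixed rational $a\in[0,1]$.
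This ratio is a widely used scale-invariant measure of sparsity \cite{Rahimi,Yin}.
In sparse recovery it enters through the model
\begin{equation}\label{eq:Q}
Q^*:=\inf_{x\in\bR^n}Q(x),\qquad Q(x):=f(x)+\mu h(x),\qquad f(x):=\tfrac12\|Ax-b\|^2,
\end{equation}
with $\mu>0$ and $b\ne0$.
For $A=I$ the minimizers form the proximity operator of $\mu h$.
When $A$ has full column rank, they form the proximity operator in the metric $A\T A$.

Earlier results on global minimization concern the two extremes.
For $A=I$, Shen and Song \cite{SS}, following \cite{Tao,Jia}, eliminate the radius, reduce the directions to at most $n$ candidates given by quartic equations, and find a global minimizer in $O(n\log n)$ operations.
For unrestricted $A$, Tao, Zhang and Zhao \cite{TZZ} prove strong NP-hardness.
Hardness of approximation is also known for the $\ell_1$ to $\ell_2$ distortion of a subspace \cite{Bh}, and a conditional lower bound in terms of the condition number is known for cardinality-constrained least squares \cite{LMW}.
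Between the extremes, the convergence theory for \eqref{eq:Q} concerns stationary points \cite{Li,Tao}.
This leaves open how far the global tractability found in \cite{SS} extends, and whether it reaches the matrices used in sparse recovery.

We say that $A$ has \emph{bounds $(m,L)$ of order $j$} if $m>0$ and
\begin{equation}\label{eq:bounds}
m\|x\|^2\le\|Ax\|^2\le L\|x\|^2
\end{equation}
for all $j$-sparse $x$.
For fixed rational $\kappa\ge1$, let $\cP_\kappa$ be problem \eqref{eq:Q} with rational input $(A,b,\mu,m,L)$, where $L=\kappa m$ and \eqref{eq:bounds} holds for all $x$.
An algorithm has \emph{ratio} $\alpha$ if its output satisfies $Q(\hat x)\le\alpha Q^*$.
A fully polynomial approximation scheme (FPTAS) attains the ratio $1+\eps$ in time polynomial in the input length and $1/\eps$.
All algorithms are deterministic. Define
\begin{equation}\label{eq:rho}
\Psi_\kappa(c):=c+\frac{1-c^2}{1+(\kappa-1)c^2},\qquad
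\rho(\kappa):=\Big(\min_{0\le c\le1}\Psi_\kappa(c)\Big)^{-1}.
\end{equation}

Our approach uses the polar decomposition of \cite{Jia,SS} twice.
We first prescribe the radius and solve a convex relaxation, in which a vector that is too short pays for its missing length.
We then keep only the direction of the solution and optimize the radius again.
The better of this point and the origin loses at most the factor $\rho(\kappa)$, apart from a correction for $h(0)$.

We obtain four results.
First, $\cP_\kappa$ can be approximated within $\rho(\kappa)+\eps$ in polynomial time for every fixed $\eps>0$. Here $\rho(\kappa)=1$ exactly when $\kappa\le2$, and for $\kappa<2$ the algorithm is an FPTAS (Theorem~\ref{thm:alg}).
Second, these guarantees are optimal. For $\kappa>2$ there is no FPTAS unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:nofptas}), and any ratio below $\rho(\kappa)$ would solve 3-SAT in time $\exp(\sqrt n\operatorname{polylog}n)$ (Theorem~\ref{thm:ratio}).
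Third, exact minimization is NP-hard for every $\kappa>1$ (Theorem~\ref{thm:exact}). Thus the class treated in \cite{SS} is the only $\cP_\kappa$ with an efficient exact algorithm, unless $\mathrm P=\mathrm{NP}$.
Fourth, the FPTAS extends to underdetermined matrices with restricted isometry constant below $1/3$ (Corollary~\ref{cor:rip}).

Section~\ref{sec:relax} introduces the relaxation, and Section~\ref{sec:alg} turns it into an algorithm.
Sections~\ref{sec:lower} and~\ref{sec:exact} prove the lower bounds.
Section~\ref{sec:cs} treats compressed sensing.

\section{Convex relaxation via a prescribed radius}\label{sec:relax}

We begin with the properties of $\rho$.

\begin{lem}\label{lem:rho}
We have $\rho(\kappa)=1$ for $\kappa\le2$, $\rho(\kappa)>1$ for $\kappa>2$, and $\rho(\kappa)\le\rho(t\kappa)\le t\rho(\kappa)$ for $t\ge1$.
For $\kappa>2$, the function $\Psi_\kappa$ has a unique minimizer on $[0,1]$. It is the larger root in $(0,1)$ of
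\begin{equation}\label{eq:quartic}
\big(1+(\kappa-1)c^2\big)^2-2\kappa c,
\end{equation}
and $\Psi_\kappa''>0$ there.
Moreover, $\rho(\kappa)\sim\frac23(\kappa/2)^{1/3}$ as $\kappa\to\infty$.
\end{lem}

\begin{proof}
The first two assertions follow from
\[
\Psi_\kappa(c)-1=\frac{c(1-c)\big(1-(\kappa-1)c\big)}{1+(\kappa-1)c^2},
\]
and the third from $\Psi_\kappa/t\le\Psi_{t\kappa}\le\Psi_\kappa$.
The derivative $\Psi_\kappa'$ is the quartic \eqref{eq:quartic} divided by $(1+(\kappa-1)c^2)^2$.
For $\kappa>2$ the quartic is strictly convex and positive at $0$ and $1$.
It is negative somewhere between, because $\min\Psi_\kappa<1=\Psi_\kappa(0)$.
Hence it has two simple roots, and the larger one is the minimizer.

Finally, $\kappa^{1/3}\Psi_\kappa(\kappa^{-1/3}u)\to u+u^{-2}$ locally uniformly in $u>0$.
The minimizing $u$ stay in a compact subset of $(0,\infty)$, because the two terms of $\Psi_\kappa$ are nonnegative and monotone.
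The limit function has minimum $\frac32\,2^{1/3}$.
\end{proof}

For example, $\rho(3)\approx1.05$, $\rho(10)\approx1.37$ and $\rho(100)\approx2.63$.

For $r>0$ and $0<\beta\le m$, define
\begin{equation}\label{eq:Phi}
\Phi_r(x):=f(x)+\frac\beta2\big(r^2-\|x\|^2\big)_++\frac\mu r\|x\|_1.
\end{equation}
This function agrees with $Q$ on the sphere of radius $r$. It is the sum of
\begin{equation}\label{eq:split}
f_\beta(x):=f(x)-\frac\beta2\|x\|^2
\qquad\text{and}\qquad
\psi(x):=\frac\beta2\max\{r^2,\|x\|^2\}+\frac\mu r\|x\|_1,
\end{equation}
so it is convex when $A\T A\succeq mI$.
The eigenvalue shift is the one used to convexify trust-region subproblems; see \cite{HK}.
Because of the $\ell_1$ term, however, all minimizers of $\Phi_r$ may lie strictly inside the sphere.

To recover a good point for $Q$, we use the optimal radius. For $x$ satisfying \eqref{eq:bounds}, put
\[
\pi(x):=\frac{\langle b,Ax\rangle}{\|Ax\|^2}\,x\quad(x\ne0),\qquad \pi(0):=0,\qquad R(x):=\min\{Q(0),Q(\pi(x))\}.
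\]
Then $f(\pi(x))=\min_{t\in\bR}f(tx)$ and $h(\pi(x))\le h(x)$.
Let $\chi:=Q(0)/f(0)=1+2\mu a/\|b\|^2$.

\begin{thm}\label{thm:round}
Let $x$ satisfy \eqref{eq:bounds}.
\begin{enumerate}
\item[(i)] We have $R(x)\le\chi\,\rho(L/\beta)\,\Phi_r(x)$.
\item[(ii)] If $(2\beta-L)r^2\ge2\mu a$, then $R(x)\le\Phi_r(x)$.
\end{enumerate}
\end{thm}

\begin{proof}
If $\|x\|\ge r$, then $\Phi_r(x)\ge Q(x)\ge R(x)$.
If $x=0$, both claims follow from $\Phi_r(0)=f(0)+\beta r^2/2$ and $\beta\ge2\beta-L$.
Otherwise write $x=cru$ with $\|u\|=1$ and $0<c<1$, and let $q=\|Au\|^2\le L$.

For some $t_0$ we have $f(tu)=f_1+\frac q2(t-t_0)^2$, where $f_1=f(\pi(x))\in[0,f(0)]$. Thus
\[
\Phi_r(x)=f_1+\frac q2(cr-t_0)^2+\frac\beta2(1-c^2)r^2+c\mu h(u).
\]
The minimum of the two middle terms over all real $r$ is
\[
\frac{qt_0^2}2\cdot\frac{\beta(1-c^2)}{qc^2+\beta(1-c^2)}\ge\gamma\big(f(0)-f_1\big),
\qquad \gamma:=\min\{\Psi_{L/\beta}(c),1\}-c\ge0.
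\]
Since $1-\gamma\ge c$, we obtain
\[
\Phi_r(x)\ge\gamma f(0)+c\big(f_1+\mu h(u)\big)\ge(\gamma+c)R(x)/\chi.
\]
As $\gamma+c\ge1/\rho(L/\beta)$, this proves (i).

For (ii), expansion of the quadratic gives
\[
\Phi_r(x)=(1-c)\Big[f(0)+\frac{r^2}2\big(\beta-c(q-\beta)\big)\Big]+c\,Q(ru).
\]
The bracket is at least $f(0)+(2\beta-L)r^2/2\ge Q(0)$, and $Q(ru)\ge Q(\pi(x))$.
\end{proof}

In particular, for $\cP_2$ with $a=0$ and $\beta=m$, we have $\Phi_r\ge Q^*$ for every $r$.
Every nonzero global minimizer $z$ of $Q$ therefore minimizes the convex function $\Phi_{\|z\|}$.

\section{Algorithm and complexity}\label{sec:alg}

We treat full-rank and underdetermined matrices together. For $1\le k\le n$, let $Q_k^*$ be the infimum of $Q$ over $k$-sparse vectors, so that $Q_n^*=Q^*$.
Fix $0<\beta<m$ and set
\begin{equation}\label{eq:s}
s:=\min\big\{n,\ \lceil4L^2k/(m-\beta)^2\rceil\big\}.
\end{equation}
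Throughout this section, $A$ has bounds $(m,L)$ of order $2s$, and $L=\kappa m$.

Given an $s$-sparse $x$, let $y=Lx-\nabla f(x)$ and $v_i=\sign(y_i)(|y_i|-\mu/r)_+$.
Let $S$ index $s$ entries of $v$ of largest magnitude, and let $v_S$ be $v$ with all other entries set to zero. Define
\begin{equation}\label{eq:step}
x^+:=v_S/\lambda,\qquad\lambda:=\min\big\{L,\max\{L-\beta,\|v_S\|/r\}\big\}.
\end{equation}
Like the candidates in \cite{SS}, the new point is a rescaled soft thresholding.
The next proof adapts the analysis of hard thresholding with relaxed sparsity in \cite{JTK,LB} to the nonseparable term $\psi$.

\begin{lem}\label{lem:iter}
Let $x_0=0$ and $x_{t+1}=x_t^+$. For every $k$-sparse $z$ and every $T\ge1$,
\[
\min_{1\le t\le T}\Phi_r(x_t)\le\Phi_r(z)+\frac L2\Big(1-\frac{m-\beta}{2L}\Big)^{T-1}\|z\|^2.
\]
\end{lem}

\begin{proof}
Fix an $s$-sparse $x$ and consider the $(L-\beta)$-strongly convex function
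\[
\Theta(u)=f_\beta(x)+\langle\nabla f_\beta(x),u-x\rangle+\frac{L-\beta}2\|u-x\|^2+\psi(u).
\]
By \eqref{eq:bounds}, $0\le\Theta(u)-\Phi_r(u)\le\frac{L-m}2\|u-x\|^2$ for all $s$-sparse $u$.
The number $\theta=\lambda-(L-\beta)$ lies in $[0,\beta]$. It equals $0$ if $\|x^+\|<r$ and $\beta$ if $\|x^+\|>r$.
Hence $\theta x^++y-v\in\partial\psi(x^+)$.
The smooth part of $\Theta$ has gradient $(L-\beta)x^+-y$ at $x^+$, so $-v_{S^c}\in\partial\Theta(x^+)$. Therefore
\[
\Theta(z)\ge\Theta(x^+)-\langle v_{S^c},z\rangle+\frac{L-\beta}2\|x^+-z\|^2.
\]

Put $\sigma=(m-\beta)/2$. We claim that $\langle v_{S^c},z\rangle\le\frac\sigma2\|x^+-z\|^2$.
This is trivial if $s=n$.
Otherwise $L\sqrt{k/s}\le\sigma$. Let $Z=\supp z$ and $j=|Z\setminus S|\le k$.
The set $S\setminus Z$ has at least $s-k+j\ge js/k$ elements, and $|x_i^+|\ge\|v_{S^c}\|_\infty/L$ on it. Thus
\[
\langle v_{S^c},z\rangle\le\sqrt j\,\|v_{S^c}\|_\infty\|z_{S^c}\|
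\le L\sqrt{k/s}\,\|x^+_{S\setminus Z}\|\,\|z_{S^c}\|\le\frac\sigma2\|x^+-z\|^2.
\]
Combining these estimates gives
\begin{equation}\label{eq:onestep}
\Phi_r(x^+)\le\Phi_r(z)+\frac{L-m}2\|x-z\|^2-\frac{L-m+\sigma}2\|x^+-z\|^2.
\end{equation}
We may assume that $\Phi_r(x_t)>\Phi_r(z)$ for $1\le t<T$.
Then \eqref{eq:onestep} shows that $\|x_t-z\|^2\le(1-\sigma/L)\|x_{t-1}-z\|^2$ for these $t$.
One more application of \eqref{eq:onestep} completes the proof.
\end{proof}

Let $z$ minimize $Q$ among $k$-sparse vectors. Such a point exists by lower semicontinuity and \eqref{eq:bounds}.
If $z\ne0$, stationarity on $Z=\supp z$ reads
\begin{equation}\label{eq:stat}
A_Z\T(b-Az)=\frac\mu{\|z\|}\Big(\sign(z_Z)-h(z)\frac{z_Z}{\|z\|}\Big).
\end{equation}
Taking the inner product with $z_Z$ gives
\begin{equation}\label{eq:radial}
\langle b,Az\rangle=\|Az\|^2,\qquad f(z)=f(0)-\tfrac12\|Az\|^2,\qquad\|Az\|\le\|b\|.
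\end{equation}
Both displays also hold for any nonzero global minimizer of $Q$.

When $a>0$, Theorem~\ref{thm:round} is weak if $\|z\|$ is small relative to $\mu$.
In that case optimality forces a bounded support.

\begin{lem}\label{lem:small}
Let $P\ge1$ and $0<\eps\le1/2$, and suppose that $0<L\|z\|^2\le P\mu$. Then $|Z|\le36P^2$.
Moreover, some integer vector $u$ supported in $Z$ with $\|u\|_\infty\le\lceil80P^2/\eps\rceil$ satisfies $Q(\pi(u))\le(1+\eps)Q(z)$.
\end{lem}

\begin{proof}
Put $r=\|z\|$, $K=|Z|$, $p=Lr^2/\mu$ and $X=\sqrt K-h(z)\ge0$.
By \eqref{eq:radial},
\[
Q(z)\ge f(0)-\mu p/2+\mu h(z).
\]
Comparison with $Q(0)$ gives $h(z)\le1+p/2$.
For the unit vector $w=\sign(z)/\sqrt K$, \eqref{eq:stat} gives
\[
\langle b,Aw\rangle\ge\frac\mu r\Big(\sqrt K-\frac{h(z)^2}{\sqrt K}\Big)-Lr\ge\frac\mu r(X-p).
\]
If $X>p$, it follows that $Q(z)\le Q(\pi(w))\le f(0)-\mu(X-p)^2/(2p)+\mu\sqrt K$.
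Then $(X-p)^2\le p^2+2pX$.
In either case $X\le4p$, and so $\sqrt K\le1+\frac92p\le6P$.

Obtain $u$ by rounding $\lceil80P^2/\eps\rceil z/r$ to the nearest integer vector.
Then $\eta:=\big\|u/\|u\|-z/r\big\|\le\eps/(13P)$.
The vector in \eqref{eq:stat} has norm at most $\mu\sqrt K/r$. Hence
\[
Q(\pi(u))-Q(z)\le Q(ru/\|u\|)-Q(z)\le\mu\big(2\sqrt K\eta+P\eta^2/2\big)\le\eps\mu\le\eps Q(z).\qedhere
\]
\end{proof}

These ingredients are assembled in Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{Radius scan for problem \eqref{eq:Q}.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A,b,\mu,m$, $L=\kappa m$, a sparsity level $k$, and $\eps\in(0,1/2]$
\State If $\kappa<2$, set $\beta=(2+\kappa)m/4$ and $P=32/(2-\kappa)$. Otherwise set $\beta=(1-\eps)m$ and $P=2\kappa/\eps$.
\State Define $s$ by \eqref{eq:s}, and set $T=1+\big\lceil\frac{2L}{m-\beta}\log\big(2+\frac{\kappa\|b\|^2}{\eps\mu}\big)\big\rceil$. Record the candidate $0$.
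\For{each integer power $r$ of $1+\eps$ in $\big[\frac12\|b\|\sqrt{\eps/L},\ \|b\|/\sqrt m\big]$}
\State Run $T$ steps of \eqref{eq:step} from $0$, and record $\pi(x_1),\dots,\pi(x_T)$.
\EndFor
\State If $a>0$, record $\pi(u)$ for every integer vector $u$ with $|\supp u|\le\min\{k,36P^2\}$ and $\|u\|_\infty\le\lceil80P^2/\eps\rceil$.\label{line:enum}
\State \Return a recorded candidate $\hat x$ with the least value of $Q$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
If $A$ has bounds $(m,L)$ of order $2s$, then Algorithm~\ref{alg} returns $\hat x$ with
\[
Q(\hat x)\le(1+10\eps)\,\rho(\kappa)\,Q_k^*.
\]
It runs in polynomial time for fixed $\kappa$ and $\eps$. If $\kappa<2$ or $a=0$, the time is also polynomial in $1/\eps$.

In particular, with $k=n$, every fixed ratio above $\rho(\kappa)$ is attainable for $\cP_\kappa$ in polynomial time.
There is an FPTAS for $\kappa<2$, and also for $\kappa=2$ when $a=0$.
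\end{thm}

\begin{proof}
We may assume that $z\ne0$, so $Q(z)\ge\mu$.
If $L\|z\|^2\le\eps\|b\|^2$, then \eqref{eq:radial} gives $Q(z)\ge(1-\eps)Q(0)$, and the candidate $0$ suffices.
Otherwise $\|b\|\sqrt{\eps/L}<\|z\|\le\|b\|/\sqrt m$, so some scanned radius satisfies $r\le\|z\|\le(1+\eps)r$.
For this radius $\Phi_r(z)\le(1+\eps)Q(z)$.
By Lemma~\ref{lem:iter}, some iterate $x$ satisfies
\[
\Phi_r(x)\le\Phi_r(z)+\eps\mu\le(1+2\eps)Q(z).
\]

If $a>0$ and $L\|z\|^2\le P\mu$, Lemma~\ref{lem:small} provides a sufficient candidate.
Assume therefore that $a=0$ or $L\|z\|^2>P\mu$.
If $\kappa<2$, then
\[
(2\beta-L)r^2\ge\frac{(2-\kappa)m\|z\|^2}8\ge\frac{(2-\kappa)L\|z\|^2}{16}\ge2\mu a,
\]
and Theorem~\ref{thm:round}(ii) gives $Q(\hat x)\le(1+2\eps)Q(z)$.
If $\kappa\ge2$, then $\|b\|^2\ge m\|z\|^2$ implies $\chi\le1+\eps$.
Theorem~\ref{thm:round}(i) and Lemma~\ref{lem:rho} now give
\[
Q(\hat x)\le\frac{(1+\eps)(1+2\eps)}{1-\eps}\rho(\kappa)Q(z)\le(1+10\eps)\rho(\kappa)Q(z).
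\]

The scan takes $O(T\eps^{-1}\log(\kappa/\eps))$ steps, each with a constant number of products by $A$ and $A\T$.
Line~\ref{line:enum} creates $(nP/\eps)^{O(P^2)}$ candidates. It is skipped if $a=0$, and $P$ is independent of $\eps$ if $\kappa<2$.
\end{proof}

The polynomial bounds hold in the bit model as well.
Round each iterate on its support with error at most $\eta$. The vectors $v$ and the sets $S$ are still computed exactly from the rounded points.
Inequality \eqref{eq:onestep} holds for every $s$-sparse $x$, so the distance estimate in Lemma~\ref{lem:iter} deteriorates by at most $T\eta$.
Norms grow at most geometrically along the iteration.
Hence polynomially many bits, used also for evaluating $Q$, change the guarantee by at most $\eps\mu$.

\section{Optimality of the threshold and the ratio}\label{sec:lower}

We may specify an instance by an objective $\frac12x\T Gx-\zeta\T x+\mu h(x)$, with rational $G\succ0$ and $\zeta$, up to an additive constant.
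Indeed, take an $LDL\T$ factorization of $G$. Write each pivot $i/j=ij/j^2$ as a sum of rational squares, using the binary expansion of $ij$.
This gives a rational $A$ with $A\T A=G$ in polynomial time, and we set $b=AG^{-1}\zeta$.
By \eqref{eq:radial}, every minimizer satisfies
\begin{equation}\label{eq:normbound}
\|x\|\le\|\zeta\|/\lambda_{\min}(G).
\end{equation}

Both reductions in this section use two blocks, $x=(p,v)$.
The data lie essentially in the first block. The second block can supply the missing length in \eqref{eq:Phi} at almost no $\ell_1$ cost.
Let $K$ be a perfect square, $\bar p=\one_K/\sqrt K$ and $\mu=1/(2\sqrt K)$.
For $0<g\le1$, put $D(c)=g+(1-g)c^2$ and
\begin{equation}\label{eq:phi}
\phi_g(c,r):=\tfrac12-rc+\tfrac12D(c)r^2+\tfrac12c
=\tfrac12\Psi_{1/g}(c)+\tfrac12D(c)\Big(r-\frac c{D(c)}\Big)^2.
\end{equation}
For $x\ne0$, let $r=\|x\|$ and $c=|\langle p,\bar p\rangle|/r$.
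Since $\|p\|\ge cr$ and $\|p\|_1\ge\sqrt K\,cr$,
\begin{equation}\label{eq:twoblock}
\tfrac12\|p-\bar p\|^2+\tfrac g2\|v\|^2+\mu\|p\|_1/r\ge\phi_g(c,r),
\end{equation}
with equality when $p$ is a nonnegative multiple of $\bar p$.
The minimum of $\phi_g$ is $\phi^*:=1/(2\rho(1/g))$.
If $g<1/2$, Lemma~\ref{lem:rho} and \eqref{eq:phi} show that the minimizer $(c_0,r_0)$ is unique, with $0<c_0<1$ and $r_0>0$.
They also show that, for some $\gamma>0$ depending only on $g$,
\begin{equation}\label{eq:growth}
\phi_g(c,r)\ge\phi^*+\gamma(r-r_0)^2\qquad(0\le c\le1,\ r\ge0).
\end{equation}

\begin{thm}\label{thm:nofptas}
For $\kappa>2$, problem $\cP_\kappa$ has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{thm}

\begin{proof}
Fix a rational $g$ with $1/\kappa<g<1/2$. Implied constants depend only on $g$.
Consider a graph with adjacency matrix $W$ on a large number $N$ of vertices, and an integer $2\le j\le N$.
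We decide whether it has an independent set of size $j$.
Set $H=(j-\frac12)(I+W)-\one\one\T$ and $K=N^8$, so that $\mu=N^{-4}/2$.
Compute a rational $\lambda$ within $N^{-4}$ of the fixed algebraic number $1/r_0$, and take the objective
\[
J(p,v)=\tfrac12\|p-\bar p\|^2+\tfrac g2\|v\|^2+\mu\big(N^{-2}v\T Hv-\lambda\one\T v\big)+\mu h(p,v),\qquad v\in\bR^N.
\]
The entries of $H$ have magnitude at most $N$.
The Hessian of the quadratic part therefore has spectrum in $[g-N^{-4},1]\subset[1/\kappa,1]$.
Minimizers have norm $O(1)$ by \eqref{eq:normbound}, and they are nonzero or have value at least $1/2>\phi^*$.

Suppose the independent set exists.
Take $p=c_0r_0\bar p$, and let $v$ be the positive multiple of its indicator vector with norm $r_0\sqrt{1-c_0^2}$.
Then $v\T Hv=-\|v\|^2/2$, and
\[
J=\phi^*-\tfrac12\mu N^{-2}\|v\|^2+\mu\|v\|_1(1/r_0-\lambda)\le\phi^*-\Omega(N^{-6}).
\]

Suppose it does not exist.
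The Motzkin--Straus theorem \cite{MS} states that $w\T(I+W)w\ge(\one\T w)^2/\alpha$ for $w\ge0$, where $\alpha$ is the independence number.
Hence $|v|\T H|v|\ge0$.
Let $(p,v)$ be a nonzero minimizer of norm $r$, and write $v=v_+-v_-$. Then
\[
v\T Hv\ge-4v_+\T Hv_-\ge-4N^{3/2}r\|v_-\|_1.
\]
As $\|v\|_1-\one\T v=2\|v_-\|_1$, for large $N$ we get $N^{-2}v\T Hv-\lambda\one\T v\ge-\lambda\|v\|_1$.
By \eqref{eq:twoblock} and \eqref{eq:growth},
\[
J\ge\phi^*+\gamma(r-r_0)^2-\mu\sqrt N\,|1-\lambda r|\ge\phi^*-O(N^{-7}).
\]
The corresponding $Q$ differs from $J$ by a known constant and has $Q^*\le Q(0)=O(1)$.
An FPTAS with $\eps=N^{-7}$ would distinguish the two cases.
\end{proof}

To obtain the exact ratio, we need a second block in which sparse directions of low curvature are hard to detect.
For a Hermitian matrix $M$ on $\bC^d\otimes\bC^d$ with $0\preceq M\preceq I$, let
\[
\sep(M):=\max_{\|u\|=\|w\|=1}(u\otimes w)^*M(u\otimes w).
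\]
We use the following theorem of Harrow and Montanaro \cite[Corollary~14]{HM}.

\begin{quote}
For no constant $\vartheta\in(0,1/2)$ can $\sep(M)\ge1-\vartheta$ be distinguished from $\sep(M)\le\vartheta$ in polynomial time, unless 3-SAT instances of size $n$ can be decided in deterministic time $\exp(\sqrt n\operatorname{polylog}n)$.
\end{quote}
Since $\vartheta$ is arbitrary, the entries of $M$ may be taken to have rational real and imaginary parts.
Barak et al.\ \cite{BBH} reduce this problem to the $2\to4$ norm by means of vectors with Gaussian fourth moments.
We use their idea in a multipartite form, which makes the witness nearly sparse.

\begin{lem}\label{lem:gadget}
For each $\eta\in(0,1)$ there are $\vartheta\in(0,1/2)$ and a polynomial-time map from $M$ to a real rational $2N\times2N$ matrix $B$, with $0\preceq B\preceq I$ and $N$ a power of $64$, such that the following hold.
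\begin{enumerate}
\item[(i)] If $\sep(M)\ge1-\vartheta$, some unit vector $v$ has $\|v\|_1\le\eta\sqrt N$ and $v\T Bv\ge1-\eta$.
\item[(ii)] If $\sep(M)\le\vartheta$, then $v\T Bv\le2\|v\|_1\|v\|/\sqrt N$ for all $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $2^t$ be the least power of two that is at least $\max\{d^2,8\}$.
Evaluate a uniform polynomial of degree at most $5$ over $\mathbb F_{2^t}$ at $d^2$ distinct points.
Map half of the field to $0$ and one eighth to each of $\pm1\pm\mathrm i$.
This defines a random vector $\xi\in\bC^{d^2}$ with $6$-wise independent entries, on a sample space of size $N_0=64^t$.

For $0\le j,l\le3$, the moment $\mathbb E\,\xi_1^j\bar\xi_1^{\,l}$ vanishes if $j\ne l$, and it equals $1,1,2,4$ for $j=l=0,1,2,3$.
A standard complex Gaussian has the same moments, except that the last one is $6$.
Thus $\mathbb E\,\xi\xi^*=I$ and $\mathbb E(\xi\xi^*)^{\otimes2}=I+\mathrm{Swap}$.
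For a unit vector $w$, the variable $X=|\xi^*w|$ has $\mathbb EX^2=1$, $\mathbb EX^4=2$ and $\mathbb EX^6\le6$, because all surviving terms in the expansions are nonnegative.
By the Cauchy--Schwarz inequality,
\[
1=\mathbb E(X^2-1)^2=\mathbb E\big[(X-1)\big((X^3-X)+(X^2-1)\big)\big]\le(\sqrt3+1)\sqrt{2-2\,\mathbb EX},
\]
so $\mathbb EX\le17/18$.
Let $U_0$ be the matrix whose rows are the $N_0$ realizations of $\xi^*/\sqrt{N_0}$.
It is an isometry, and $\|U_0w\|_1\le\frac{17}{18}\sqrt{N_0}\|w\|$.

Choose $q\ge2$ with $\sqrt2(17/18)^q\le\eta$, and let $\vartheta=\min\{2^{-q},\eta/q\}$.
Let $\Pi=M^{\otimes q}$, where the $j$th copy acts on the factors $\mathcal X_j\otimes\mathcal Y_j$.
Regroup the $2q$ factors into the $q$ blocks $\mathcal Y_j\otimes\mathcal X_{j+1}$, with indices modulo $q$.
Let $U$ apply $U_0$ to each block, and put $N=N_0^q$ and $B_0=U\Pi U^*$.

In case (i), let $w$ be the $q$th tensor power of an optimal product vector for $M$.
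It is also a product across the blocks.
Hence the unit vector $v=Uw$ has $\|v\|_1\le(17/18)^q\sqrt N$ and $v^*B_0v\ge(1-\vartheta)^q\ge1-\eta$.

In case (ii), let $w=\Pi^{1/2}w'$ with $\|w'\|\le1$.
For a set $S$ of blocks, let $W_S$ be $w$ arranged as a matrix, with rows indexed by the blocks in $S$ and columns by the others.
The fourth-moment identity, applied in every block, gives
\[
N\|Uw\|_4^4=\sum_S\tr\big((W_SW_S^*)^2\big)\le\sum_S\|W_S\|_{\mathrm{op}}^2.
\]
Suppose that $S$ is nonempty and proper. Then for some $j$ it separates $\mathcal X_j$ from $\mathcal Y_j$.
Let $u$ be a unit vector that is a product across $S$ and its complement.
The partial trace of $uu^*$ onto $\mathcal X_j\otimes\mathcal Y_j$ is a tensor product of two density matrices.
Since $\Pi$ is dominated by the $j$th copy of $M$ tensored with the identity,
\[
|u^*w|^2\le u^*\Pi u\le\sep(M)\le\vartheta.
\]
Thus $\|W_S\|_{\mathrm{op}}^2\le\vartheta$, and $N\|Uw\|_4^4\le2+2^q\vartheta\le3$.
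H\"older's inequality now gives
\[
v^*B_0v=\max_{\|w'\|\le1}|v^*U\Pi^{1/2}w'|^2\le\sqrt{3/N}\,\|v\|_{4/3}^2\le\sqrt{3/N}\,\|v\|_1\|v\|.
\]
Finally, let $B$ represent $B_0$ on $\bR^{2N}\cong\bC^N$.
This identification preserves Euclidean norms and quadratic forms, and it multiplies $\ell_1$ norms by a factor in $[1,\sqrt2]$.
\end{proof}

\begin{thm}\label{thm:ratio}
Let $\kappa>2$. No polynomial-time algorithm for $\cP_\kappa$ has a constant ratio below $\rho(\kappa)$, unless 3-SAT instances of size $n$ can be decided in time $\exp(\sqrt n\operatorname{polylog}n)$.
\end{thm}

\begin{proof}
Let $g\in[1/\kappa,1/2)$ be the square of a rational number, and take $B$ from Lemma~\ref{lem:gadget}. Set $K=N/64$, so that $\mu=4/\sqrt N$, and
\[
A_1=I-(1-\sqrt g)B,\qquad A=\operatorname{diag}(I_K,A_1),\qquad b=(\bar p,0).
\]
Then $gI\preceq A\T A\preceq I$, and checking eigenvalues gives $I-2B\preceq A_1^2\preceq gI+(I-B)$.

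In case (i), with witness $v_0$, take $p=c_0r_0\bar p$ and $v=r_0\sqrt{1-c_0^2}\,v_0$.
Equality holds in \eqref{eq:twoblock}, so
\[
Q^*\le\frac1{2\rho(1/g)}+\eta\Big(\frac{r_0^2}2+4\Big).
\]

In case (ii), we claim that $Q^*\ge1/2$. Let $x=(p,v)$ be a minimizer and $r=\|x\|$.
The claim is clear if $x=0$ or $\|v\|_1\ge\sqrt K\,r$.
Otherwise $v\T Bv\le r^2/4$, so $r^2/2\le\|Ax\|^2\le1$ by \eqref{eq:radial}. Consequently,
\[
\tfrac12\|A_1v\|^2+\frac\mu r\|v\|_1\ge\tfrac12\|v\|^2+\frac{\|v\|_1}{\sqrt N}\Big(\frac4r-2r\Big)\ge\tfrac12\|v\|^2.
\]
Now \eqref{eq:twoblock}, with $1$ in place of $g$, gives $Q(x)\ge\min\phi_1=1/2$.

Choose $g$ close to $1/\kappa$, and then $\eta$ small.
Since $\rho$ is continuous, any fixed ratio below $\rho(\kappa)$ distinguishes the two cases.
\end{proof}

\section{Exact minimization near the identity}\label{sec:exact}

We next show that the dependence on $1/\eps$ in Theorem~\ref{thm:alg} cannot be made polylogarithmic for any $\kappa>1$.
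The reduction places a quadratic program in an exponentially small neighborhood of a degenerate proximal point.
It is in the spirit of the hardness of quadratic programming with one negative eigenvalue \cite{PV}, with the added requirement that the Gram matrix be almost the identity.

\begin{lem}\label{lem:network}
Given a Subset Sum instance with $q$ items and rationals $\nu,\tau\in(0,1)$, put $N=6q+3$.
One can construct in polynomial time a rational quadratic polynomial $E(t,v)$ on $\bR\times\bR^N$ with the following properties.
\begin{enumerate}
\item[(i)] On the nonnegative orthant, $E\ge0$, and $E$ has a zero there if and only if the instance is solvable.
\item[(ii)] The homogeneous quadratic part of $E$ differs from $\|v\|^2+\nu^2t^2+2\nu tv_N$ by at most $\tau(t^2+\|v\|^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\alpha_1,\dots,\alpha_q$ be the items and $\alpha_0$ the target. Define recursively
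\[
y_j=t-\sum_{i<j}2^{q-i}\beta_i-2^{q-j}+1,\qquad\beta_j=\tfrac12\big(|y_j|-|y_j-1|+1\big)\in[0,1].
\]
For an integer $t\in[0,2^q)$, the $\beta_j$ are its binary digits. The nonnegative function
\[
\omega(t)=\Big|\sum_j\alpha_j\beta_j-\alpha_0\Big|+\sum_j\big(1-|2\beta_j-1|\big)
\]
therefore has a zero in $[0,2^q]$ exactly when the instance is solvable.

This computation takes $3q+1$ absolute values $|s_1|,\dots,|s_{3q+1}|$. Put $s_{3q+2}=\omega$.
Each $s_i$ is an affine function of $t$ and of the $|s_l|$ with $l<i$.
Replace each $s_i$ by $\theta^is_i$, for a small rational $\theta>0$.
Every nonconstant coefficient is then multiplied by a factor of at most $\theta$.
Substitute $v_l^++v_l^-$ for $|s_l|$, where the $v_l^\pm$ are the first $N-1$ coordinates of $v$, and set
\[
E=\sum_{i\le3q+1}\big[(s_i-v_i^++v_i^-)^2+2v_i^+v_i^-\big]+s_{3q+2}^2+(\nu t+v_N-\nu2^q)^2.
\]
On the orthant, $E$ vanishes exactly when $v_i^\pm$ are the positive and negative parts of $s_i$, $\omega(t)=0$, and $v_N=\nu(2^q-t)\ge0$. This proves (i).
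Property (ii) holds for a sufficiently small $\theta$ of polynomial bit length.
\end{proof}

\begin{thm}\label{thm:exact}
For every $\kappa>1$, it is NP-hard to decide whether an instance of $\cP_\kappa$ has $Q^*$ at most a given rational number.
Unless $\mathrm P=\mathrm{NP}$, the ratio $1+\eps$ cannot be attained in time polynomial in the input length and $\log(1/\eps)$.
\end{thm}

\begin{proof}
Fix a rational $\eps_0\in(0,1/200]$ with $(1+2\eps_0)/(1-2\eps_0)\le\kappa$.
Given a Subset Sum instance, let $N=6q+3$, $j=\lceil\sqrt N/\eps_0\rceil$, $\mu=1/j$ and $K=j(j-1)$. Then $\mu^2K=1-\mu$.
Write $x=(x_1,p,v)\in\bR\times\bR^K\times\bR^N$ and $t=\mu\one\T p$, so that $t^2\le(1-\mu)\|p\|^2$. Define
\[
F(x)=\tfrac12\|x-e_1\|^2-t-\mu(2-x_1)\one\T v+\mu\big(h(x)-1\big).
\]

\emph{Step 1: growth of $F$.} We claim that
\begin{equation}\label{eq:Fgrowth}
F(x)\ge0\quad\text{and}\quad\|x-e_1\|^2\le64\big(F(x)+t^2\big)\qquad\text{if }x\ge0,\ 0<\|x\|\le2.
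\end{equation}
Put $r=\|x\|$, $\xi=x_1/r$, $\ell=t/r$, $\sigma=\sqrt{1-\xi^2}$, $d=r-\xi-\ell$ and $\Delta=(1-\mu)\sigma^2-\ell^2\ge0$.
Completing the square in $r$ gives
\[
F=\tfrac12d^2+\tfrac12\Delta+(1-\xi)\Big(\ell-\frac\mu2(1-\xi)\Big)+\mu\|v\|_1\Big(\frac1r-2+x_1\Big).
\]
We have $1/r-2+x_1\ge-r(1-\xi)$, $\|v\|_1\le\sqrt N\,r\sigma$ and $1-\xi\le\sigma^2\le\sigma$.
The last two terms therefore sum to at least $(1-\xi)(\ell-\sigma/20)$.
If this is negative, then $\Delta\ge\sigma^2/2$, and it is at least $-\sigma^2/20\ge-\Delta/4$.
Hence $F\ge d^2/2+\Delta/4$.

If $r\ge1/4$, then $\ell\le4t$, and
\[
\|x-e_1\|^2=(r-\xi)^2+\sigma^2\le2d^2+2\Delta+4\ell^2\le8F+64t^2.
\]
If $r<1/4$, then either $\xi+\ell\ge1/2$ and $d^2\ge1/16$, or $\xi^2+\ell^2\le1/4$ and $\Delta\ge1/2$.
In both cases $64F\ge2\ge\|x-e_1\|^2$. This proves \eqref{eq:Fgrowth}.

\emph{Step 2: the instance.} Take $E$ from Lemma~\ref{lem:network}, with $\nu=\mu/100$ and $\tau=\nu^2/512$.
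For a small rational $w>0$, let $E_w(t,v)=w^2E(t/w,v/w)$ and
\[
J_w(x)=F(x)+\frac{1-\mu}2\big(E_w(t,v)-\|v\|^2\big).
\]
Below, implied constants are independent of $w$ and $x$, and they are at most $2^{\mathrm{poly}}$ in the length of the Subset Sum instance.
Up to a constant, $J_w=\frac12x\T Gx-\zeta\T x+\mu h(x)$, where
\[
G=I+\mu(e_1u\T+ue_1\T)+G',\qquad\zeta=(1,\mu\one_K,2\mu\one_N)+O(w),
\]
with $u=(0,0,\one_N)$ and $\|G'\|_{\mathrm{op}}\le2\nu$.
Thus $\|G-I\|_{\mathrm{op}}\le2\eps_0$, and the instance belongs to $\cP_\kappa$.

\emph{Step 3: location of the minimizers.} Let $x$ minimize $J_w$.
For small $w$, \eqref{eq:normbound} gives $\|x\|\le3/2$.
The off-diagonal parts of the rows of $G$ have norms at most $2\eps_0$, $2\nu$ and $\mu+2\nu$ in the three blocks.
Hence $\zeta_i>\sum_{l\ne i}G_{il}x_l$ for every $i$.
Changing the sign of a negative entry would preserve $h$ and decrease $J_w$, so $x\ge0$.
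Also $x\ne0$, since $J_w(0)\ge\frac12-\mu$ and $J_w(e_1)=O(w^2)$.
By Lemma~\ref{lem:network} and \eqref{eq:Fgrowth},
\begin{align*}
O(w^2)\ge J_w(x)&\ge F(x)+\tfrac14\nu^2t^2-\tau\|x-e_1\|^2-O(w)\|x-e_1\|\\
&\ge\tau\|x-e_1\|^2-O(w)\|x-e_1\|.
\end{align*}
Therefore $\|x-e_1\|=O(w)$.

\emph{Step 4: the gap.} On the orthant near $e_1$ we have $1/r=2-x_1+O(\|x-e_1\|^2)$ and $x_1/r=1-\frac12(\|p\|^2+\|v\|^2)+O(\|x-e_1\|^3)$. Hence
\[
J_w(x)=\tfrac12(x_1-1-t)^2+\tfrac12\big((1-\mu)\|p\|^2-t^2\big)+\frac{1-\mu}2E_w(t,v)+O(\|x-e_1\|^3),
\]
and the first three terms are nonnegative.
If the instance is solvable, $E$ has a zero $(t_0,v_0)\ge0$ of norm $O(1)$.
The three terms vanish at $x=e_1+w\big(t_0,\frac{t_0}{\mu K}\one_K,v_0\big)$, so $\min J_w\le O(w^3)$.

Otherwise $E$ is positive and coercive on the orthant.
A rational quadratic program that attains its minimum has a rational minimizer of polynomial bit length \cite{Va}.
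Hence $E\ge\gamma$ on the orthant for a computable $\gamma=2^{-\mathrm{poly}}$, and $\min J_w\ge\gamma w^2/4-O(w^3)$.
For a suitable $w=2^{-\mathrm{poly}}$, the two cases give $\min J_w\le\gamma w^2/16$ and $\min J_w\ge\gamma w^2/8$, respectively.
This gap has polynomial bit length and $Q^*\le Q(0)=O(1)$, which proves both assertions.
\end{proof}

\section{Compressed sensing matrices}\label{sec:cs}

For underdetermined $A$, Theorem~\ref{thm:alg} competes with every $k$-sparse vector, whatever $b$ and $\mu$ may be.
To compete with all vectors, we show that the global minimizers are sparse once $\mu$ dominates the noise.

\begin{prop}\label{prop:sparse}
Let $b=Ax_0+e$, where $x_0$ is $k$-sparse and $\|b\|\,\|e\|\le\mu\sqrt k$.
Suppose that $A$ has bounds $(m,\kappa m)$ of order $j=\lceil100\kappa k\rceil$.
Then $Q$ attains its infimum, and every minimizer has fewer than $j$ nonzero entries.
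\end{prop}

\begin{proof}
Split a vector $x$ into blocks of $j$ entries in order of decreasing magnitude, as in \cite{CRT}.
The norms of the blocks after the first sum to at most $\|x\|_1/\sqrt j$. Hence
\begin{equation}\label{eq:shell}
\|x\|\le\frac{\|Ax\|}{\sqrt m}+\frac{(1+\sqrt\kappa)\|x\|_1}{\sqrt j}\le\frac{\|Ax\|}{\sqrt m}+\frac{\|x\|_1}{3\sqrt k}.
\end{equation}
We may assume that $\|e\|\le\|b\|$, since otherwise $(x_0,e)$ can be replaced by $(0,b)$.
Then $Q(x_0)\le\frac32\mu\sqrt k$.
On the closed set $\{Q\le Q(x_0)\}$ we have $h(x)\le\frac32\sqrt k$, so \eqref{eq:shell} gives $\|x\|\le2\|Ax\|/\sqrt m$.
This set is therefore compact, and a minimizer $z$ exists.

Suppose that $z\ne0$, and put $r=\|z\|$, $\alpha=\mu/r$, $w=b-Az$ and $d=z-x_0$.
By \eqref{eq:radial}, $r\le2\|b\|/\sqrt m$, so $\|e\|\le2\alpha\sqrt{k/m}$.
The sparsity of $x_0$ and \eqref{eq:shell} give
\begin{align*}
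r\big(h(z)-h(x_0)\big)&=\|z\|_1-\|x_0\|_1-(r-\|x_0\|)h(x_0)\\
&\ge\|d\|_1-3\sqrt k\|d\|\ge-3\sqrt{k/m}\,\|Ad\|.
\end{align*}
Since $Ad=e-w$, the inequality $Q(z)\le Q(x_0)$ implies $\|w\|^2-\|e\|^2\le6\alpha\sqrt{k/m}\,(\|w\|+\|e\|)$.
Thus $\|w\|\le8\alpha\sqrt{k/m}$.
If $\supp z$ contained a set $S$ of size $j$, then \eqref{eq:stat} would give
\[
\alpha\big(\sqrt j-h(z)\big)\le\|A_S\T w\|\le8\alpha\sqrt{\kappa k}.
\]
Then $\sqrt j\le9.5\sqrt{\kappa k}$, a contradiction.
\end{proof}

Write $\delta_j(A)\le\delta$ when $A$ has bounds $(1-\delta,1+\delta)$ of order $j$.

\begin{cor}\label{cor:rip}
Fix a rational $\delta\in(0,1)$ and an integer $C$.
Consider the inputs $(A,b,\mu,k)$ such that $\delta_{Ck}(A)\le\delta$ and some unknown $k$-sparse $x_0$ satisfies $\|b\|\,\|Ax_0-b\|\le\mu\sqrt k$.
\begin{enumerate}
\item[(i)] If $\delta<1/3$, then for some $C=O((1-3\delta)^{-2})$ the global problem \eqref{eq:Q} has an FPTAS on these inputs.
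\item[(ii)] If $\delta>1/3$, then for no $C$ does it have one, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\kappa=(1+\delta)/(1-\delta)$, so that $2-\kappa=(1-3\delta)/(1-\delta)$.
For (i), apply Theorem~\ref{thm:alg} at the sparsity level $k'=\min\{n,\lceil100\kappa k\rceil\}$.
It needs bounds of order $O(k'/(2-\kappa)^2)$, and $Q_{k'}^*=Q^*$ by Proposition~\ref{prop:sparse}.
For (ii), take the instances of Theorem~\ref{thm:nofptas} for a condition number in $(2,\kappa)$.
Rescale them so that the spectrum of $A\T A$ lies in $[1-\delta,1+\delta]$.
They have bounds of every order, and $b=Ax_0$ for a vector $x_0$ with at most $k=K+N$ nonzero entries.
\end{proof}

Part (i) applies with high probability to normalized Gaussian matrices with $O(k\log(2n/k))$ rows \cite{BDDW}.
The matrices used in part (ii) have full column rank.
Appending zeros to $\bar p$ leaves \eqref{eq:twoblock} unchanged, so the hardness persists when $k$ is any fixed positive power of $n$ below $n$.

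\section{Conclusion}

The global complexity of $\ell_1/\ell_2$ regularized least squares changes at two condition numbers.
Exact minimization becomes NP-hard as soon as $\kappa>1$.
Arbitrarily accurate approximation remains possible up to $\kappa=2$, through a one-parameter family of convex problems.
Beyond that value the best polynomial-time ratio is $\rho(\kappa)$, under the stated assumption on 3-SAT.

Two questions remain open here.
We do not know whether Theorem~\ref{thm:ratio} follows from $\mathrm P\ne\mathrm{NP}$ alone.
At the endpoint $\kappa=2$ with $a>0$, our scheme is polynomial for each fixed accuracy, and we do not know whether an FPTAS exists.

\end{document}
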